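# Differentially Private Append-only Synthetic Tabular Stream at the Square-Root Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

A synthetic stream is *append-only* if a published record is never changed or withdrawn. Kumar, Strohmer and Vershynin showed that such a stream can be generated under pure continual differential privacy with error $\tilde O(n^{2/3}t^{1/3}\varepsilon^{-1/3})$ on marginal queries, where $n$ records have arrived by time $t$. We give an append-only algorithm with error $\tilde O(\sqrt{n/\varepsilon})$ for any finite set of linear queries. The guarantee holds on all time windows at once, with $n$ the number of records in the window and an additive term $\tilde O(1/\varepsilon)$. It is optimal up to a factor $\ln^{7/4}(\varepsilon n)$, already for two-way marginals. We also prove that synthesizing batches independently cannot beat $n^{2/3-o(1)}$, whichever offline mechanism is used.

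## 1 Introduction

Many sensitive tables grow one row at a time. A disease registry is an example. Its users may ask about all cases so far, about last month, or about a period whose importance is recognized only later. A synthetic version of the registry supports all these uses if it grows in the same way as the original. The synthetic rows published during any period then form a dataset, and a finished analysis is never invalidated by a later release.

This requirement makes accuracy harder to obtain. An algorithm that may rewrite its output can discard old mistakes. An append-only algorithm must offset them with new records. Moreover, its mistakes depend on the private data, so it must spend privacy to learn what they are.

In this work we show that, in the worst case over high-dimensional workloads, never withdrawing a record costs at most a polylogarithmic factor. On every time window, our stream nearly attains the minimax error of an offline mechanism that spends its whole privacy budget on that window.

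## 2 Overview and Related Work

Privacy under continual observation originates in [DNPR10, CSS11]. Our starting point is the accuracy theorem of Kumar, Strohmer and Vershynin [KSV24]. Their algorithm StreamingMWEM applies MWEM [HLM12] to the new records of each step and appends the result. For a data space $\mathcal X$, queries $Q$ and failure probability $\beta$, their error bound at a fixed time $t$ is

$$
O\left(n^{2/3}\left(\frac{t\log t\,\ln|\mathcal X|\ln|Q|}{\varepsilon\beta}\right)^{1/3}\right). \tag{1}
$$

This is trivial when one record arrives per step. They also propose an algorithm that reuses its previous output, but their bound for it is exponential in $t$. We replace (1) by

$$
O\left(\sqrt{\frac{n\,\Lambda L}{\varepsilon}}\;\ln^{7/4}(2+\varepsilon n)+\frac{\Lambda}{\varepsilon}\right),\qquad \Lambda=\ln\frac{|\mathcal X|(t+n)}{\beta},\quad L=\ln\frac{|Q|(t+n)}{\beta},
$$

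at all times simultaneously.

In the offline problem, Fitzsimons [Fit26] recently obtained the rate $\sqrt{n\ln|\mathcal X|\ln|Q|/\varepsilon}$ under pure privacy. Zou [Zou26] obtained it in time polynomial in $n$, $|\mathcal X|$ and $|Q|$. Reductions from changing to static data appear in [CKLT18, QY22].

If the output may be rewritten at every step, then [QY22] combined with [Zou26] already gives a square-root rate, and counters do better still when $Q$ is small. We claim no improvement for that easier task. In those constructions the difference of two releases can have negative entries, so they do not yield an append-only stream. To our knowledge, the best append-only guarantee available from earlier work comes from running [Zou26] on independent batches. The table gives the errors for one record per step and $\varepsilon=1$, up to factors $n^{o(1)}$ and logarithms of $|\mathcal X|$ and $|Q|$.

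| Append-only method | Error |
|---|---|
| StreamingMWEM [KSV24] | $n$ |
| MWEM on batches of the best length | $n^{3/4}$ |
| [Zou26] on batches of the best length | $n^{2/3}$ |
| Any mechanism on independent batches (Theorem 5.1) | at least $n^{2/3}$ |
| **This work (Theorem 6.2)** | $n^{1/2}$ |
| Any algorithm (Theorem 5.1) | at least $n^{1/2}$ |

Other work on synthetic streams concerns the Wasserstein distance [HVZ24] or a fixed population observed repeatedly [BGNZ24].

Our method maintains weights on the queries and appends a best response to them. This is Blackwell's strategy in its no-regret form [Bla56, ABH11], which DualQuery [GGHRW14] uses offline. The difficulty is to keep the weights private while the appended records react to them. Such adaptivity is a known obstacle in private online learning [AFKT23].

The new ingredient is a recursive forecaster that builds the weights from offline estimates on dyadic intervals. It raises its temperature at each level of the recursion. Hölder's inequality then shows that a whole level costs only as much as one offline release.

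We borrow several further ideas:

- multiplicative weights with selection but no measurement, from [Fit26, Zou26];
- sparse input noise, which turns a curvature bound into pure privacy, from [Zou26];
- the private partition of time, from [DNRR15];
- the aggregation of learners that live on dyadic intervals, from [DGS15].

Our contributions are the following:

1. we give a pure differentially private append-only algorithm with square-root error on every window of an unbounded stream (Theorems 6.1 and 6.2);
2. we prove that independent batches are polynomially worse (Theorem 5.1);
3. we verify, by a standard packing argument, that our bound is nearly optimal for two-way marginals (Theorem 7.1).

## 3 Problem setup and useful tools

### 3.1 Notation

Let $\mathcal X$ be a finite data space with $|\mathcal X|\ge2$. A *dataset* is a vector in $\mathbb N_0^{\mathcal X}$. Let $Q$ be a nonempty finite set of queries $q:\mathcal X\to[0,1]$. For tabular data, a *$k$-way marginal query* is the indicator that $k$ given attributes take $k$ given values.

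Functions on $\mathcal X$ are extended linearly to $h\in\mathbb R^{\mathcal X}$. Thus $q(h)=\sum_xh(x)q(x)$, and we write $|h|=\sum_xh(x)$.

We add a blank record $\perp$ with $q(\perp)=0$ for all $q$, and set $\mathcal X_\perp=\mathcal X\cup\{\perp\}$. Let $\bar Q$ consist of the $2|Q|$ signed queries $\pm q$, and let $\lambda=\ln(2|Q|)$. Throughout, $0<\varepsilon\le1$ and $0<\beta\le1/2$. The letters $C,c$ denote positive absolute constants.

### 3.2 Streaming algorithm

A *stream* is a sequence of datasets $f_0=0,f_1,f_2,\dots$ with $\nabla f_t=f_t-f_{t-1}\ge0$. The proof of (1) also requires nonnegative increments. Any number of records, including zero, may arrive in one step. We write $f_{(s,t]}=f_t-f_s$.

A *streaming algorithm* outputs $g_t$ after seeing $f_1,\dots,f_t$. It is *append-only* if $g_0=0$ and $\nabla g_t\ge0$ for all $t$.

### 3.3 Differential privacy

Two streams are *neighbors* if $\sum_t\|\nabla f_t-\nabla\tilde f_t\|_1=1$. An algorithm $\mathcal A$ is *$\varepsilon$-differentially private* if

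$$\mathbb P\{\mathcal A(\tilde f)\in S\}\le e^\varepsilon\,\mathbb P\{\mathcal A(f)\in S\}$$

for all neighbors and all measurable sets $S$ of entire output sequences.

We use two standard mechanisms for statistics of sensitivity one [DR14, Theorems 3.6 and 3.23]. Adding $\mathrm{Lap}(1/\varepsilon)$ to one statistic is $\varepsilon$-differentially private. So is AboveThreshold, which adds $\mathrm{Lap}(2/\varepsilon)$ to a threshold, adds fresh $\mathrm{Lap}(4/\varepsilon)$ to each statistic in a sequence, and reports the first crossing.

### 3.4 Accuracy over time windows

The error on the window $(s,t]$ is

$$\operatorname{err}(s,t)=\max_{q\in Q}\big|q(g_{(s,t]})-q(f_{(s,t]})\big|.$$

As in [KSV24], an algorithm is *$(\alpha,\beta)$-accurate at time $t$* if $\mathbb P\{\operatorname{err}(0,t)\ge\alpha\}\le\beta$.

### 3.5 Soft maximum

For a distribution $w$ on $\bar Q$, a vector $a\in\mathbb R^{\bar Q}$ and a temperature $\tau>0$, define

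$$F_\tau(w;a)=\tau\ln\sum_{q\in\bar Q}w(q)e^{a(q)/\tau}.$$

This function is convex in $a$.

**Lemma 3.1 (Properties of the soft maximum).**

- (a) If $w$ is uniform, then $\max_qa(q)\le F_\tau(w;a)+\tau\lambda$.
- (b) $F_{\tau+\sigma}(w;a+a')\le F_\tau(w;a)+F_\sigma(w;a')$. In particular, $F_\tau$ is nonincreasing in $\tau$.
- (c) If $w'\propto we^{a/\tau}$, then $F_\tau(w;a+a')=F_\tau(w;a)+F_\tau(w';a')$ and $F_\tau(w;a)\le\langle w',a\rangle$.
- (d) If $\|a\|_\infty\le b$, then $F_\tau(w;a)\le\langle w,a\rangle+b^2/(2\tau)$.

*Proof.* For (a), keep one term of the sum. Part (b) is Hölder's inequality with exponents $(\tau+\sigma)/\tau$ and $(\tau+\sigma)/\sigma$. The identity in (c) follows from the definition. The inequality in (c) follows by taking $a'=-a$ and using Jensen's inequality. Part (d) is Hoeffding's lemma. ∎

### 3.6 Input smoothing

The next lemma is due to Zou [Zou26], up to constants. We include a proof of the form we need.

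**Lemma 3.2 (Sparse Laplace smoothing).** Let $0<\delta<1$ and $K=\varepsilon^2/(16\ln(9/\delta))$. Let $P:\mathbb R\to(0,\infty)$ be bounded and smooth, with $(\ln P)''\ge-K$. Let $\zeta$ be $\mathrm{Lap}(8/\varepsilon)$ with probability $\delta$, and $0$ otherwise. Then $\theta\mapsto\ln\mathbb EP(\theta+\zeta)$ is $(\varepsilon/2)$-Lipschitz.

*Proof.* Put $a=\varepsilon/8$ and $G(\theta)=\frac a2\int e^{-a|s|}P(\theta+s)\,ds$. Differentiating the convolution kernel gives $|G'|\le aG$. We claim that

$$|P'|\le4aP+a\delta G.$$

Fix $\theta$ and let $D=|(\ln P)'(\theta)|$. We may assume that $D>4a$ and, by symmetry, that the derivative is positive. For $0\le s\le D/K$,

$$e^{-as}P(\theta+s)\ge P(\theta)e^{Ds-Ks^2/2-as}\ge P(\theta)e^{Ds/4}.$$

Integrate over this range and use that $(e^y-1)/y$ is increasing. This gives

$$a\delta G(\theta)\ge DP(\theta)\cdot2a^2\delta\,\frac{e^{D^2/(4K)}-1}{D^2}\ge DP(\theta)\cdot\frac\delta8\big(e^{4a^2/K}-1\big)\ge DP(\theta),$$

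since $e^{4a^2/K}=9/\delta$. This proves the claim.

Hence $\tilde P=(1-\delta)P+\delta G$ satisfies $|\tilde P'|\le4a(1-\delta)P+2a\delta G\le4a\tilde P$. Finally, $\tilde P(\theta)=\mathbb EP(\theta+\zeta)$. ∎

## 4 Offline synthetic dataset generation with weighted queries

Our offline subroutine is the selection-only procedure of [Fit26, Zou26], with a prior $w$ on the queries. It is defined for every real input vector, which matters for privacy.

> **Algorithm 1:** $\textsf{Estimate}(u,M,w,m,\sigma)$
>
> **Input:** $u\in\mathbb R^{\mathcal X}$, a mass bound $M$, a distribution $w$ on $\bar Q$, a number of rounds $m$, a temperature $\sigma$.
>
> 1. Set $\bar w(q)=(w(q)+w(-q))/2$ and $\gamma=\sqrt{8\ln|\mathcal X_\perp|/m}$.
> 2. For $l=1,\dots,m$:
>    - Let $h_l$ have total mass $M$ on $\mathcal X_\perp$, with $h_l(x)\propto\exp\big(\gamma\sum_{l'<l}q_{l'}(x)\big)$.
>    - Draw $q_l\in\bar Q$ with probability proportional to $\bar w(q)\exp\big(q(u-h_l)/\sigma\big)$.
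> 3. Return $h=\frac1m\sum_lh_l$.

We need a bound on the soft maximum of the error. It contains no factor $\ln|Q|$, and this will let us sum it over many calls.

**Lemma 4.1 (Accuracy of Algorithm 1).** Suppose that $u\ge0$, $|u|\le M$ and $0<\delta<1$. With probability at least $1-\delta$, the vector $\xi(q)=q(u-h)$ satisfies

$$F_\sigma(w;\xi)+F_\sigma(w;-\xi)\le4M\sqrt{\frac{\ln(|\mathcal X_\perp|/\delta)}{m}}.$$

*Proof.* Pad $u$ with blanks to mass $M$. Each $q_l$ takes values in an interval of length one. The regret bound for exponential weights [CL06, Theorem 2.2] therefore gives

$$\sum_lq_l(u-h_l)\le M\left(\frac{\ln|\mathcal X_\perp|}{\gamma}+\frac{\gamma m}8\right)=M\sqrt{\frac{m\ln|\mathcal X_\perp|}2}.$$

Let $\xi_l(q)=q(u-h_l)\in[-M,M]$. By Lemma 3.1(c), the mean of $\xi_l(q_l)$ given the earlier draws is at least $F_\sigma(\bar w;\xi_l)$. By convexity and the Azuma–Hoeffding inequality, with probability at least $1-\delta$,

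$$F_\sigma(\bar w;\xi)\le\frac1m\sum_lF_\sigma(\bar w;\xi_l)\le M\sqrt{\frac{\ln|\mathcal X_\perp|}{2m}}+M\sqrt{\frac{2\ln(1/\delta)}m}\le2M\sqrt{\frac{\ln(|\mathcal X_\perp|/\delta)}m}.$$

Since $\xi(-q)=-\xi(q)$, the sum $\sum\bar we^{\xi/\sigma}$ is the arithmetic mean of $\sum we^{\xi/\sigma}$ and $\sum we^{-\xi/\sigma}$. Comparing it with their geometric mean gives $F_\sigma(w;\xi)+F_\sigma(w;-\xi)\le2F_\sigma(\bar w;\xi)$. ∎

## 5 Baseline: independent batches

A *batch algorithm* is specified by a period $B$ and an offline $\varepsilon$-differentially private mechanism with outputs in $\mathbb R_{\ge0}^{\mathcal X}$. At each time $t$ divisible by $B$, it runs the mechanism on $f_{(t-B,t]}$ with fresh randomness and appends the result. StreamingMWEM follows this pattern with $B=1$.

With one record per step, $\varepsilon=1$ and the mechanism of [Zou26], the error up to time $n$ is $\tilde O(B+n/\sqrt B)$. The best period gives $\tilde O(n^{2/3})$. No other mechanism does substantially better, because a nonnegative private output must be biased and the biases add up.

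**Theorem 5.1 (Limit of batch algorithms).** Let $n$ be large and $\varepsilon=1$. Set $p=\lceil\ln^2n\rceil$ and $k=2\lceil\ln(64n)/\ln\ln n\rceil$. Let $Q$ be all $k$-way marginal queries on $\mathcal X=\{-1,1\}^p$. Suppose that an $\varepsilon$-differentially private streaming algorithm is $(\alpha,n^{-2})$-accurate at every time $t\le n$, on every stream with one record per step. Then:

- (a) $\alpha\ge n^{1/2-o(1)}$;
- (b) if it is a batch algorithm, $\alpha\ge n^{2/3-o(1)}$.

The proof is in Appendix A. On this workload, the algorithm of the next section achieves $\alpha=O(\sqrt n\ln^{13/4}n)$.

## 6 Proposed algorithm

### 6.1 Outline

We first fix a horizon $T$ and a failure parameter $\beta'\le1/10$. Section 6.5 removes the horizon. Set

$$\Lambda_0=\ln\frac{9|\mathcal X|T}{\beta'},\qquad b=\left\lceil\frac{256\Lambda_0}\varepsilon\right\rceil,\qquad\rho=\frac{\varepsilon^2}{32\Lambda_0},\qquad\rho_j=\frac{\rho}{(j+1)^3}.$$

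The algorithm cuts the input into *blocks* $u_1,u_2,\dots\in\mathbb R^{\mathcal X}$ of mass about $b$. For block $i$ it appends $b$ copies of one record $y_i\in\mathcal X_\perp$. The error made on this block is the vector

$$z_i(q)=q(u_i)-b\,q(y_i),\qquad q\in\bar Q.$$

For a set $I$ of block indices, write $u_I=\sum_{i\in I}u_i$ and $z_I=\sum_{i\in I}z_i$.

A *dyadic interval of height $j\ge0$* is a set $J=\{i_J,\dots,i_J+2^j-1\}$, where $i_J$ is a positive multiple of $2^j$. Index $i$ lies in $\lfloor\log_2i\rfloor+1$ such intervals.

Each $J$ has a *forecaster*. Before block $i\in J$, it proposes a distribution $w_i^J$ on $\bar Q$ that emphasizes the queries with large error so far in $J$. Each $J$ also has a *score* $W_J$, which determines its influence. Section 6.3 defines the forecasters, and Section 6.4 defines the numbers $\pi_J$, $\eta_J$ and $V_j$.

> **Algorithm 2:** append-only synthetic stream with horizon $T$
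>
> **Input:** a stream $f$, queries $Q$, parameters $\varepsilon,\beta',T$. **Output:** a synthetic stream $g$.
>
> Start with an empty buffer $v=0$ and scores $W_J=\pi_J$. For $t=1,\dots,T$:
>
> 1. If $t=1$ or the buffer was flushed at time $t-1$, draw a new $Z\sim\mathrm{Lap}(8/\varepsilon)$.
> 2. Set $v\leftarrow v+\nabla f_t$ and $g_t\leftarrow g_{t-1}$.
> 3. **Buffer.** If $|v|+\mathrm{Lap}(16/\varepsilon)\ge b/2+Z$, flush the buffer:
>    - Set $d=\max\{1,\lceil(|v|+\mathrm{Lap}(4/\varepsilon))/b+1/16\rceil\}$.
>    - Form $\tilde v$ by adding $\mathrm{Lap}(8/\varepsilon)$ to each entry of $v$ independently with probability $\beta'/(|\mathcal X|T)$.
>    - Create $d$ new blocks, each equal to $\tilde v/d$, and set $v\leftarrow0$.
> 4. For each new block $i$, in order:
>    - **Select.** Choose $y_i\in\mathcal X_\perp$ to maximize $\psi_i(x)=\sum_{J\ni i}\eta_JW_J\sum_qw_i^J(q)q(x)$, breaking ties in a fixed order. If $y_i\ne\perp$, add $b$ copies of $y_i$ to $g_t$.
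>    - **Score.** For each $J\ni i$, of height $j$, set $\hat r_i^J=\langle w_i^J,z_i\rangle+\mathcal N(0,1/\rho_j)$ and $W_J\leftarrow W_J\exp(\eta_J\hat r_i^J-\eta_J^2V_j)$.
>    - **Measure.** Advance the forecaster of each $J\ni i$.
> 5. Release $g_t$.

### 6.2 Buffer

Step 3 merges small arrivals and divides large ones into equal fractions. With high probability, the number of blocks is then governed by the number of records rather than by $t$. The sparse noise in $\tilde v$ is needed only for privacy. With probability at least $1-\beta'$, it changes no entry during the entire run.

### 6.3 Measure

Fix $J$ of height $j$. Set $n_J=2^jb$ and $\Lambda_J=\ln(4|\mathcal X_\perp|i_J^3/\beta')$. Suppressing the dependence on $J$, let

$$m=\left\lceil\frac{n_J\sqrt{\Lambda_J\rho_j}}\lambda\right\rceil,\qquad\sigma=\sqrt{\frac m{\rho_j}},\qquad\tau_\ell=\sqrt{\frac{n_Jb}\lambda}+2\ell\sigma\quad(0\le\ell\le j).$$

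The forecaster assigns a distribution $w_I$ to every dyadic interval $I\subseteq J$, starting with the uniform distribution $w_J$. Suppose that $I$ has left half $I'$ and right half $I''$, both of height $\ell$. The left half inherits $w_{I'}=w_I$. In the Measure step of the last block of $I'$, the forecaster computes

$$h=\textsf{Estimate}(u_{I'},2^\ell b,w_I,m,\sigma),\qquad\hat z(q)=q(h)-b\sum_{i\in I'}q(y_i),$$

and sets

$$w_{I''}(q)\propto w_I(q)\exp\left(\frac{\hat z(q)}{\tau_\ell+\sigma}\right).\tag{2}$$

The forecast for block $i$ is $w_i^J=w_{\{i\}}$. It is available before $y_i$ is chosen.

Update (2) discards all estimates made inside $I'$ and replaces them by a single estimate of $I'$. Thus the weights are revised, although the published records are not.

### 6.4 Select

For $J$ of height $j$, set

$$\pi_J=\frac1{4i_J^2},\qquad\kappa_J=\ln\frac1{\pi_J\beta'},\qquad V_j=b^2+\frac1{\rho_j},\qquad\eta_J=\min\left\{\frac1{2b},\sqrt{\frac{\kappa_J}{2^jV_j}}\right\}.$$

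Note that $\sum_J\pi_J=\frac14\sum_{j\ge0}4^{-j}\sum_{a\ge1}a^{-2}\le1$.

The choice of $y_i$ does not read $u_i$. Nevertheless, suppose that $u_i\ge0$ and $|u_i|\le b$. Since $\psi_i(y_i)\ge\psi_i(\perp)=0$, we have $\psi_i(u_i)\le b\,\psi_i(y_i)$. In terms of the scores before block $i$, this says

$$\sum_{J\ni i}\eta_JW_J\langle w_i^J,z_i\rangle\le0.\tag{3}$$

### 6.5 Privacy and accuracy

For an unbounded stream, divide time into consecutive phases of lengths $T_k=\lceil|\mathcal X|/\beta\rceil^{2^k}$, for $k=0,1,\dots$. In phase $k$, run a fresh copy of Algorithm 2 on the arrivals of that phase, with $T=T_k$ and $\beta'=\beta/(10\cdot2^k)$. Its records are appended to those already published. We call this the *proposed algorithm*. It is streaming and append-only, and its outputs are integer datasets.

**Theorem 6.1 (Privacy).** The proposed algorithm is $\varepsilon$-differentially private.

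*Proof.* Neighboring streams have different arrivals in only one phase, so it suffices to treat Algorithm 2.

Call the flush times, together with the integers $d$, the *schedule*. The probability of a fixed schedule is a product over the periods between flushes, including the last unfinished period. Each factor depends only on the arrivals in its own period, so only one factor changes between neighbors. That factor comes from AboveThreshold and the Laplace mechanism, each with budget $\varepsilon/4$. It therefore changes by a factor of at most $e^{\varepsilon/2}$.

Now fix the schedule. The flushed buffers of the two streams either agree, or differ by one in a single entry $x$ of a single buffer. Only the second case needs an argument.

Let the *transcript* consist of all queries drawn inside $\textsf{Estimate}$ and all values $\hat r_i^J$. Every $h_l$, $w_I$, $W_J$ and $y_i$ is a function of the schedule and of earlier transcript entries. In particular, the schedule and the transcript determine the output.

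Fix a transcript, and fix all entries of all perturbed buffers except the one in question. Let $P(\theta)$ be the density of the transcript when that entry equals $\theta$. It is a finite product of selection probabilities and Gaussian densities, so it is positive, smooth and bounded. Put $c_i=\partial u_i(x)/\partial\theta$ and $c_I=\sum_{i\in I}c_i$. These are constants, with $c_i\ge0$ and $\sum_ic_i=1$.

Consider a call to $\textsf{Estimate}$ on $I'$ by a forecaster of height $j$. The log-probability of one draw has second derivative

$$-\frac{c_{I'}^2}{\sigma^2}\operatorname{Var}(q(x))\ge-\frac{c_{I'}^2}{\sigma^2},$$

where the variance is taken under the sampling distribution of $q$. So the $m$ draws contribute at least $-c_{I'}^2\rho_j$ to $(\ln P)''$. For fixed $j$ and $\ell<j$, the calls on intervals of height $\ell$ use disjoint intervals. Hence $\sum c_{I'}^2\le1$, and together they contribute at least $-\rho_j$.

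The mean of $\hat r_i^J$ is affine in $\theta$, with slope at most $c_i$ in absolute value. Each $i$ lies in at most one $J$ of height $j$. So the Gaussian factors of height $j$ also contribute at least $-\rho_j$. Therefore

$$(\ln P)''\ge-\sum_{j\ge0}(j+1)\rho_j\ge-2\rho=-\frac{\varepsilon^2}{16\Lambda_0}.$$

Apply Lemma 3.2 with $\delta=\beta'/(|\mathcal X|T)$. After averaging over the noise in this entry, the densities under the two streams differ by a factor of at most $e^{\varepsilon/2}$. Averaging over the noise in the other entries preserves this bound. Multiplying by the bound for the schedule completes the proof. ∎

Our main result is the following.

**Theorem 6.2 (Accuracy on every window).** Let

$$\Lambda_t=\ln\frac{|\mathcal X|(t+|f_t|)}\beta,\qquad L_t=\ln\frac{|Q|(t+|f_t|)}\beta.$$

For every input stream, with probability at least $1-\beta$, the proposed algorithm satisfies

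$$\operatorname{err}(s,t)\le C\left(\sqrt{\frac{n\,\Lambda_tL_t}\varepsilon}\;\ln^{7/4}(2+\varepsilon n)+\frac{\Lambda_t}\varepsilon\right),\qquad n=|f_{(s,t]}|,$$

simultaneously for all integers $0\le s<t$. On the same event, the number of arithmetic and sampling operations up to time $t$ is polynomial in $|\mathcal X|$, $|Q|$, $t$, $|f_t|$ and $\ln(1/\beta)$.

The proof is in Appendix B. The case $s=0$ is the announced improvement of (1). Other values of $s$ give synthetic datasets for sliding windows of all widths, from a single release.

## 7 A lower bound for two-way marginals

The square-root lower bound is known for worst-case counting queries [Har11]. We check that it also holds for two-way marginals. The proof combines packing [HT10] with the use of marginals as linear measurements of hidden columns [KRSU10]. It is an offline bound, so it applies to every streaming algorithm.

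**Theorem 7.1.** Let $p$ be large and even, and let $Q$ be all two-way marginal queries on $\{-1,1\}^p$. Suppose that $p\ln p\le\varepsilon n\le p^{3/2}$. Every $\varepsilon$-differentially private mechanism has, on some dataset with at most $n$ records, error at least $c\sqrt{np\ln p/\varepsilon}$ with probability greater than $1/2$.

*Proof.* Let $M=\lfloor p/(100\varepsilon)\rfloor$ and $N=\lfloor n/M\rfloor$. Then $50\ln p\le N\le200\sqrt p$. By Hoeffding's inequality and greedy selection, there is a set $\mathcal C\subseteq\{-1,1\}^N$ with $|\mathcal C|\ge e^{N/8}$ and pairwise Hamming distances at least $N/4$.

Fix distinct $s,s'\in\mathcal C$, and let $a\in\{-1,1\}^N$ be uniform. Among the coordinates where $s$ and $s'$ differ, choose $G=\lfloor(\ln p)/10\rfloor$ disjoint groups of size $r=\lfloor N/(4G)\rfloor$. By the Paley–Zygmund inequality and symmetry, each group contributes at least $\sqrt r$ to $\langle a,s-s'\rangle$ with probability at least $3/32$. The other coordinates contribute a nonnegative amount with probability at least $1/2$. Thus

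$$\mathbb P\{\langle a,s-s'\rangle\ge G\sqrt r\}\ge\tfrac12(3/32)^G\ge\tfrac12p^{-1/4}.$$

For large $p$ we have $4^N\exp(-p^{3/4}/4)<1$. So there are vectors $a_1,\dots,a_{p/2}$ such that every pair $s\ne s'$ in $\mathcal C$ has $\langle a_i,s-s'\rangle\ge G\sqrt r$ for some $i$.

For each $(s_1,\dots,s_{p/2})\in\mathcal C^{p/2}$, form the table with columns $a_1,\dots,a_{p/2},s_1,\dots,s_{p/2}$, and repeat each row $M$ times. The inner product of two columns is a signed sum of four marginals. Hence any two of these datasets differ by at least $2\alpha$ on some query, where

$$\alpha=MG\sqrt r/8\ge c\sqrt{np\ln p/\varepsilon}.$$

The sets of outputs with error below $\alpha$ are therefore disjoint. Any two of the datasets are at $\ell_1$ distance at most $2MN$. If the mechanism had error below $\alpha$ with probability at least $1/2$ on each of them, group privacy would give

$$1\ge\tfrac12e^{Np/16}e^{-2\varepsilon MN}\ge\tfrac12e^{Np(1/16-1/50)}>1,$$

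a contradiction. ∎

For this workload, with constant $\beta$, $\varepsilon\ge1/p$ and $t\le n$, we have $\Lambda_t=O(p)$ and $L_t=O(\ln p)$. Theorems 6.2 and 7.1 then differ by a factor $O(\ln^{7/4}(\varepsilon n))$.

## 8 Conclusion

We have shown that an append-only synthetic stream can attain the square-root rate under pure continual privacy, on all time windows at once. Independent batches cannot attain it. Our results are theoretical, and we have not optimized the constants. We do not know whether the factor $\ln^{7/4}(\varepsilon n)$ can be removed. We also leave open the optimal append-only error for a small fixed workload on a very long stream.

## Appendix A. Accuracy of batch algorithms

We use the parameters of Theorem 5.1. For large $n$ we have $k\le\ln n$, and hence $(k/p)^{k/2}\le1/(64n)$. Also, $2^k=n^{o(1)}$.

**Lemma A.1 (Bias of synthetic data).** Let $1\le B\le n$. Let $\mathcal A$ be a randomized map from $B$-tuples of records to a bounded subset of $\mathbb R_{\ge0}^{\mathcal X}$. Suppose that replacing one record changes its output probabilities by a factor of at most $e^2$. Then there are an input $D$ and a query $q\in Q$ with

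$$|q(D)-\mathbb Eq(\mathcal A(D))|\ge2^{-k}\sqrt B/3.$$

*Proof.* Write $\mu_D=\mathbb E\mathcal A(D)$, and identify a tuple with its histogram when evaluating functions. For $S\in\{1,\dots,p\}^k$, let $\chi_S(x)=\prod_{l=1}^kx_{S_l}$. Each $\chi_S$ is a signed sum of $2^k$ queries from $Q$. It thus suffices to find $D$ and $S$ with $|\chi_S(D-\mu_D)|\ge\sqrt B/3$.

Since $k$ is even, the constant function $1$ is one of the $\chi_S$. So we may assume that $|\mu_D|\le2B$ for every $D$.

Let $\phi(x)=p^{-k/2}(\chi_S(x))_S$. Then $\langle\phi(x),\phi(y)\rangle=(\langle x,y\rangle/p)^k\ge0$. For uniform $x$ and fixed $y$, the mean of this quantity is at most $(k-1)!!\,p^{-k/2}\le1/(64B)$.

Let $D=(x_1,\dots,x_B)$ consist of independent uniform records, and let $D'$ be $D$ with $x_i$ resampled. We have $\mu_D\le e^2\mu_{D'}$ entrywise, and $D'$ is independent of $x_i$. Therefore

$$\mathbb E\langle\phi(x_i),\phi(\mu_D)\rangle\le e^2\cdot\frac{2B}{64B}\le\frac12.$$

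On the other hand, $\langle\phi(x_i),\phi(D)\rangle\ge1$. Summing over $i$ gives $\mathbb E\langle\phi(D),\phi(D-\mu_D)\rangle\ge B/2$.

Also, $\mathbb E\|\phi(D)\|_2^2\le B+B^2/(64B)\le2B$. By Cauchy–Schwarz, $\mathbb E\|\phi(D-\mu_D)\|_2^2\ge B/8$. The left side is the average of $\chi_S(D-\mu_D)^2$ over $D$ and $S$, so a suitable pair exists. ∎

*Proof of Theorem 5.1.* We may assume that $\alpha\le2^{-k}n^{2/3}$, since otherwise both claims hold. In any run with $\operatorname{err}(0,t)<\alpha$ and $t\le n$, we then have $|g_t|\le t+2^k\alpha\le2n$.

(a) Replace $g_n$ by zero whenever its mass exceeds $2n$. This preserves privacy and accuracy, and the expected error becomes at most $\alpha+2$. Lemma A.1 with $B=n$ gives $\alpha+2\ge2^{-k}\sqrt n/3$.

(b) Nothing is published before time $B$. On a stream of identical records, the error at time $\min\{B-1,n\}$ equals that time. Hence $B\le\alpha+1\le2n^{2/3}$.

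Modify the offline mechanism to return zero whenever its output has mass above $2n$. A run that is accurate at time $t\le n$ is unchanged up to that time. The error is now always at most $2n^2$, so its expectation is at most $\alpha+2$.

Take $D$ from Lemma A.1 for the modified mechanism, and feed it to the algorithm $\lfloor n/B\rfloor$ times. Every batch has the same bias, so

$$\alpha+2\ge\frac n{2B}\cdot\frac{2^{-k}\sqrt B}3\ge\frac{2^{-k}n^{2/3}}9.\qquad∎$$

## Appendix B. Accuracy analysis for the proposed method

We first analyze Algorithm 2 with horizon $T$, and then combine the phases.

### B.1 Block sizes

**Lemma B.1.** With probability at least $1-2\beta'$, the following hold:

- no entry is perturbed;
- the buffer has mass at most $b$ at the end of each step;
- every block satisfies $u_i\ge0$ and $b/4\le|u_i|\le b$.

*Proof.* There are at most $T$ flushes, so some entry is perturbed with probability at most $\beta'$. The schedule uses at most $3T$ Laplace variables, each of scale at most $16/\varepsilon$. With probability at least $1-3Te^{-\Lambda_0}\ge1-\beta'$, all of them are at most $b/16$ in absolute value.

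On this event, an unflushed buffer has $|v|\le5b/8$ and a flushed buffer has $|v|\ge3b/8$. In the latter case,

$$\frac{|v|}b\le d\le\frac{|v|}b+\frac98\le\frac{4|v|}b.\qquad∎$$

The buffering stage does not depend on the other stages. From now on we condition on its randomness and assume the conclusions of Lemma B.1. The blocks are then fixed, inequality (3) holds, and $\|z_i\|_\infty\le b$.

Call $J$ *complete* if all of its blocks are created by time $T$. Write $r_i^J=\langle w_i^J,z_i\rangle$, so that $|r_i^J|\le b$.

### B.2 Forecast error

**Lemma B.2.** With probability at least $1-\beta'$, every complete $J$, of height $j$, satisfies

$$\max_{q\in\bar Q}z_J(q)-\sum_{i\in J}r_i^J\le2\sqrt{n_Jb\lambda}+5(j+1)R_J,\qquad R_J=(n_J\lambda)^{1/2}\left(\frac{\Lambda_J}{\rho_j}\right)^{1/4}.$$

*Proof.* Apply Lemma 4.1 to each call made by the forecaster of $J$, conditionally on the past, with $\delta=\beta'/(4i_J^3)$. There are fewer than $2^j\le i_J$ such calls. So the total failure probability over all $J$ is at most $\beta'\sum_J\pi_J\le\beta'$. Assume that no call fails.

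Let $I\subseteq J$ have halves $I',I''$ of height $\ell$. Let $\hat z$ be as in (2), and put $\xi=z_{I'}-\hat z$. Then $\xi(q)=q(u_{I'}-h)$ is the error of the corresponding call. With $\tau=\tau_\ell$, parts (b), (c) and again (b) of Lemma 3.1 give

$$
\begin{aligned}
F_{\tau+2\sigma}(w_I;z_I)&\le F_{\tau+\sigma}(w_I;\hat z+z_{I''})+F_\sigma(w_I;\xi)\\
&=F_{\tau+\sigma}(w_I;\hat z)+F_{\tau+\sigma}(w_{I''};z_{I''})+F_\sigma(w_I;\xi)\\
&\le F_\tau(w_I;z_{I'})+F_\sigma(w_I;-\xi)+F_\tau(w_{I''};z_{I''})+F_\sigma(w_I;\xi).
\end{aligned}
$$

These inequalities are deterministic, so it does not matter that $z_{I''}$ depends on $\hat z$. Recall that $w_{I'}=w_I$. By Lemma 4.1,

$$F_{\tau_{\ell+1}}(w_I;z_I)\le F_{\tau_\ell}(w_{I'};z_{I'})+F_{\tau_\ell}(w_{I''};z_{I''})+4\cdot2^\ell b\sqrt{\Lambda_J/m}.\tag{4}$$

For each $\ell<j$ there are $2^{j-\ell-1}$ such intervals $I$. Their last terms in (4) sum to $2n_J\sqrt{\Lambda_J/m}$.

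Apply Lemma 3.1(a) at the root, inequality (4) at all internal nodes, and Lemma 3.1(d) at the leaves. We obtain

$$\max_qz_J(q)-\sum_{i\in J}r_i^J\le\tau_0\lambda+\frac{n_Jb}{2\tau_0}+2j\sigma\lambda+2jn_J\sqrt{\Lambda_J/m}.$$

The first two terms sum to $\frac32\sqrt{n_Jb\lambda}$. Let $\mu=n_J\sqrt{\Lambda_J\rho_j}/\lambda$. Then $m=\lceil\mu\rceil$ and

$$R_J=\lambda\sqrt{\mu/\rho_j}=n_J\sqrt{\Lambda_J/\mu}.$$

If $\mu\ge1$, then $\mu\le m\le2\mu$, and the last two terms sum to at most $(2\sqrt2+2)jR_J\le5jR_J$. If $\mu<1$, then $R_J\ge n_J$, and the claim holds because its left side is at most $2n_J$. ∎

### B.3 Selection error

**Lemma B.3.** With probability at least $1-2\beta'$, every complete $J$, of height $j$, satisfies

$$\sum_{i\in J}r_i^J\le4\sqrt{2^jV_j\kappa_J}.$$

*Proof.* Condition on everything before the Score step of block $i$. For $J\ni i$, abbreviate $\eta=\eta_J$ and $r=r_i^J$. Then $|\eta r|\le1/2$. The expected factor by which $W_J$ is multiplied is

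$$\exp\left(\eta r+\frac{\eta^2}{2\rho_j}-\eta^2V_j\right)\le\exp(\eta r-\eta^2r^2)\le1+\eta r.$$

By (3), the sum $\sum_JW_J$ over all dyadic intervals is therefore a nonnegative supermartingale. Its initial value is at most one. By Ville's maximal inequality, it never exceeds $1/\beta'$, except with probability $\beta'$. On this event, every complete $J$ has

$$\sum_{i\in J}\hat r_i^J\le\frac{\kappa_J}{\eta_J}+\eta_J2^jV_j.$$

The variable $\sum_{i\in J}(r_i^J-\hat r_i^J)$ is a centered Gaussian of variance $2^j/\rho_j\le2^jV_j$. It exceeds $\sqrt{2\cdot2^jV_j\kappa_J}$ with probability at most $e^{-\kappa_J}=\pi_J\beta'$. A union bound over $J$ costs another $\beta'$.

If $\eta_J=\sqrt{\kappa_J/(2^jV_j)}$, adding the two bounds proves the claim. Otherwise $\kappa_J>2^jV_j/(4b^2)\ge2^j/4$, and then

$$\sum_{i\in J}r_i^J\le2^jb\le2\sqrt{2^jV_j\kappa_J}.\qquad∎$$

### B.4 Error on a window

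**Lemma B.4.** With unconditional probability at least $1-5\beta'$, Algorithm 2 satisfies the following for all $0\le s<t\le T$. Put

$$n=|f_{(s,t]}|,\qquad\Lambda^*=\Lambda_0+\ln(1+|f_t|),\qquad L^*=\ln\frac{|Q|(1+|f_t|)}{\beta'}.$$

Then

$$\operatorname{err}(s,t)\le C\left((\Lambda_0\Lambda^*)^{1/4}\sqrt{\frac{nL^*}\varepsilon}\;\ln^{7/4}(2+\varepsilon n)+\frac{\Lambda_0}\varepsilon\right).$$

*Proof.* Assume the conclusions of Lemmas B.1–B.3. At most $4|f_t|/b\le|f_t|$ blocks exist by time $t$. So every $J$ completed by then has $\Lambda_J\le3\Lambda^*$ and $\kappa_J\le2L^*$. Moreover,

$$\lambda\le L^*,\qquad b\le\frac{C\sqrt{\Lambda_0\Lambda^*}}\varepsilon,\qquad V_j\le2(j+1)^3b^2,\qquad\sqrt{\frac{\Lambda_J}{\rho_j}}\le\frac{C(j+1)^{3/2}\sqrt{\Lambda_0\Lambda^*}}\varepsilon.$$

Adding the bounds of Lemmas B.2 and B.3 gives

$$\max_{q\in\bar Q}z_J(q)\le C(j+1)^{7/4}(\Lambda_0\Lambda^*)^{1/4}\sqrt{\frac{2^jb\,L^*}\varepsilon}.\tag{5}$$

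Let $\mathcal I$ be the interval of indices of the blocks created during $(s,t]$. Let $v_s$ and $v_t$ be the buffers at the ends of steps $s$ and $t$, with $v_0=0$. Then $f_{(s,t]}=u_{\mathcal I}+v_t-v_s$. By Lemma B.1,

$$|\mathcal I|\le\frac{4(n+b)}b,\qquad\operatorname{err}(s,t)\le b+\max_{q\in\bar Q}z_{\mathcal I}(q).$$

If $n\le b$, then both $f_{(s,t]}$ and $g_{(s,t]}$ have mass at most $8b$. The error is then at most $8b\le C\Lambda_0/\varepsilon$.

If $n>b$, partition $\mathcal I$ into its maximal dyadic subintervals. There are at most two of each height. Each has $2^jb\le8n$, and hence $j+1\le C\ln(2+\varepsilon n)$. The numbers $\sqrt{2^jb}$ sum to at most $C\sqrt n$ over this partition. Summing (5) proves the claim. ∎

### B.5 Proof of Theorem 6.2

By a union bound, Lemma B.4 holds in all phases except with probability

$$\sum_{k\ge0}\frac{5\beta}{10\cdot2^k}=\beta.$$

Fix $s<t$, and let $t$ lie in phase $K$. If $K\ge1$, then $t>T_{K-1}$. So in all cases $T_K\le\max\{T_0,t^2\}$ and $2^K\le t$.

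Split $(s,t]$ at the phase boundaries. Each piece contains at most $n$ records, and its parameters in Lemma B.4 satisfy $\Lambda^*\le C\Lambda_t$ and $L^*\le CL_t$.

Let $\Lambda_0^{(k)}$ be the value of $\Lambda_0$ in phase $k$. It is within constant factors of $2^k\ln(|\mathcal X|/\beta)$, and $\Lambda_0^{(K)}\le C\Lambda_t$. Hence

$$\sum_{k\le K}\big(\Lambda_0^{(k)}\big)^{1/4}\le C\Lambda_t^{1/4},\qquad\sum_{k\le K}\Lambda_0^{(k)}\le C\Lambda_t.$$

Adding the errors of the pieces gives the stated bound.

It remains to count operations. On the same event, at most $|f_t|$ blocks and $2|f_t|$ forecasters have been started by time $t$. Each of these forecasters has $n_J\le b\,i_J\le4|f_t|$. It makes at most $|f_t|$ calls to $\textsf{Estimate}$, each with $m=O(1+|f_t|\sqrt{\Lambda_t})$ rounds. A round takes $O(|\mathcal X||Q|)$ operations. The Select and Score steps take $O(|\mathcal X||Q|)$ operations per block and active forecaster, and buffering takes $O(|\mathcal X|)$ operations per time step. The total is polynomial, as claimed. ∎
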